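# Chebyshev Correction and the Optimal Bias Exponent in Drifting Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models train one-step generators against softmax-weighted centroids, each estimated from a minibatch of $n$ samples. The Analytical Bias Correction (ABC) of Zhang et al. lowers the bias of this estimate to $O(1/n^2)$, stays in the convex hull of the minibatch, and leaves the first-order variance unchanged. The recent uniform race of Shin, Pang and Jun yields bias $O((1-1/\kappa)^n)$, where $\kappa$ is the ratio of the largest kernel weight to the smallest. In this paper, we show that neither rate is optimal and determine the optimal exponent. We first prove that every convex-hull estimator has worst-case bias $\Omega(e^{-nc(\kappa)})$, for an explicit exponent $c(\kappa)$ with a phase transition at $\kappa=9$. We then propose *Chebyshev Bias Correction* (CBC), which has bias $e^{-nc(\kappa)+O(\log n)}$ without knowing $\kappa$. The exponent $c(\kappa)$ exceeds the worst-case exponent of the uniform race for every $\kappa>1$, by a factor that tends to $8$ as $\kappa\to\infty$. CBC always lies in the convex hull, and its variance is within $O(1/n^2)$ of that of the uncorrected centroid.

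## 1 Introduction

A drifting model [5] moves each generated sample toward a kernel-weighted centroid of the data and away from the corresponding centroid of the generator. Both centroids are ratios of expectations, and training replaces them by ratios of minibatch averages. Zhang et al. [17] showed that this replacement has a bias of order $1/n$. Their correction, ABC, has three guarantees: bias $O(1/n^2)$, containment in the convex hull of the minibatch, and no first-order increase in variance.

How small can the bias be if the last two guarantees are kept? Work on approximate sampling shows that it can be exponentially small within the convex hull. The uniform race [12] selects one minibatch point whose law is exponentially close to the kernel-weighted distribution. It is minimax optimal when the weights are bounded only from above, relative to their mean.

In a drifting model, however, the weights are bounded on *both* sides. For the exponential kernel, the bounded features assumed in [17] already force the weight ratio $\kappa$ to be finite, uniformly in the query. We show that this permits a strictly faster rate, and we find the optimal exponent for every $\kappa$.

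Our starting point is a family of estimators indexed by polynomials $F$ with $F(0)=1$. The bias of each is exactly $F(\mathbb E[w])$ times the single-sample bias. A Chebyshev polynomial makes this factor uniformly small, but too high a degree can push the estimator out of the convex hull. The critical degree can be computed, and a matching lower bound applies to all estimators.

Our contributions are the following.

1. We prove a lower bound with an explicit exponent $c(\kappa)$ on the worst-case bias of every estimator that stays in the convex hull or has subexponential variance (Theorem 3.1).
2. We construct CBC, which attains this exponent for all $\kappa$ simultaneously (Theorem 4.2). This improves the $O(1/n^2)$ bound of [17] and the worst-case exponent of [12] on the same class.
3. We prove that CBC keeps the other two guarantees of ABC, with the variance remainder sharpened from $O(n^{-3/2})$ to $O(n^{-2})$ (Propositions 4.3 and 4.4).

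### 1.1 Related Work

**Bias of self-normalized estimators.** First-order corrections for ratio estimators are classical [11, 14], and ABC [17] brings such a correction to drifting models. Cui and Liu [4] reach any fixed polynomial order for conditional sampling. BR-SNIS [2] reduces the bias by running a Markov chain with a burn-in. Coupling methods remove the bias entirely, but need a random number of samples [6]. We work with exactly $n$ samples.

**Approximate rejection sampling.** The closest work is that of Shin, Pang and Jun [12]. The uniform race and its bound (3) are theirs, and averaging out a sampler's uniform variables is the Rao–Blackwellization of Casella and Robert [3]. We use the averaged race as a fallback and as a reference point in our proofs. The minimax theorem of [12] allows weights arbitrarily close to zero, so our faster rate does not contradict it. We are not aware of an earlier variance analysis of the averaged race.

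**Polynomial methods.** Estimating a Chebyshev approximant without bias is an established technique in functional estimation [8, 16]. It has been applied to reciprocals through U-statistics [1]. Vinayak et al. [15] bounded the Bernstein coefficients of Chebyshev polynomials, and Lemma C.1 is a bound of that kind. Polynomials with Bernstein coefficients in $[0,1]$ also underlie Bernoulli factories [9, 10, 13], where Nacu and Peres [10] linked analyticity to exponential tails. To our knowledge, the exponent $c(\kappa)$, the matching lower bound, and the adaptive convex estimator are new.

## 2 Preliminaries

**The target centroid.** Fix a query $\boldsymbol x$, let $\boldsymbol y\sim p$ in $\mathbb R^D$, and write $w=k(\boldsymbol x,\boldsymbol y)$ and $\mu=\mathbb E[w]$. As in [17], we assume throughout that

$$0<w\le M\quad\text{and}\quad\|\boldsymbol y\|\le C\qquad\text{almost surely.}\tag{A}$$

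The target is $\boldsymbol T^*=\mathbb E[w\boldsymbol y]/\mu$. The drifting field is a difference of two such centroids, so it suffices to treat one. The *weight ratio* is

$$\kappa(p):=\operatorname{ess\,sup}w\,/\operatorname{ess\,inf}w\in[1,\infty].$$

For a random vector, $\operatorname{Var}$ denotes the trace of the covariance matrix.

**Minibatch estimators.** Let $\boldsymbol y_1,\dots,\boldsymbol y_n$ be i.i.d. from $p$, with $n\ge2$, and put $N=n-1$. With $\alpha_i=w_i/\sum_jw_j$, the standard and ABC centroids are

$$\boldsymbol T_n=\sum_i\alpha_i\boldsymbol y_i,\qquad \boldsymbol T_n^{\rm ABC}=\sum_i\alpha_i\Big(1+\alpha_i-\sum_j\alpha_j^2\Big)\boldsymbol y_i.\tag{1}$$

**The uniform race.** For $b\ge w_{\max}:=\max_iw_i$, define

$$\rho_i(b):=w_i\int_0^{1/b}\prod_{j\ne i}(1-tw_j)\,dt,\qquad\text{so that}\qquad\sum_i\rho_i(b)=1-\prod_j(1-w_j/b).\tag{2}$$

Then $\rho_i:=\rho_i(w_{\max})$ is the probability that $i$ maximizes $w_i/u_i$, for independent uniform variables $u_i$ on $(0,1)$. This is the selection rule of [12]. Put $\boldsymbol T_n^{\rm UR}=\sum_i\rho_i\boldsymbol y_i$ and $\delta_n=(1-\mu/M)^n$.

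By independence, $\mathbb E\sum_i\rho_i(M)\boldsymbol y_i=(1-\delta_n)\boldsymbol T^*$. The leftover weights $\rho_i-\rho_i(M)$ are nonnegative and have expected total $\delta_n$. This recovers the centroid form of [12, Corollary 1]:

$$\|\mathbb E[\boldsymbol T_n^{\rm UR}]-\boldsymbol T^*\|\le2C(1-\mu/M)^n.\tag{3}$$

## 3 The Bias Barrier

In this section, we first compute the bias of the uniform race on two-point distributions. We then use the same distributions to bound the bias of every estimator from below.

**The two-point case.** Fix points $\boldsymbol a_0,\boldsymbol a_1$ with kernel weights $m>0$ and $M=\kappa m$, where $\kappa>1$. For $\theta\in[0,1]$, let $p_\theta$ put mass $\theta$ on $\boldsymbol a_1$ and the rest on $\boldsymbol a_0$. Its target is

$$\boldsymbol T^*_\theta=\boldsymbol a_0+g(\theta)(\boldsymbol a_1-\boldsymbol a_0),\qquad g(\theta)=\frac{\kappa\theta}{1+(\kappa-1)\theta}.$$

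For an estimator $\widehat{\boldsymbol T}$ based on $n$ samples, define the normalized worst-case bias

$$\mathcal B_n(\widehat{\boldsymbol T}):=\sup_{\theta\in[0,1]}\frac{\|\mathbb E_\theta[\widehat{\boldsymbol T}]-\boldsymbol T_\theta^*\|}{\|\boldsymbol a_1-\boldsymbol a_0\|}.$$

The leftover weights of the race vanish unless every sample equals $\boldsymbol a_0$. Its normalized bias at $\theta$ is therefore exactly

$$g(\theta)\,\delta_n=g(\theta)(1-\theta)^n(1-1/\kappa)^n.\tag{4}$$

Taking $\theta=1/n$ gives $\mathcal B_n(\boldsymbol T_n^{\rm UR})\ge(1-1/\kappa)^n/(4n)$. Together with (3), this shows that the worst-case exponent of the race over $\{\kappa(p)\le\kappa\}$ is exactly

$$c_{\rm UR}(\kappa):=-\log(1-1/\kappa).$$

**The exponent for general estimators.** For $\kappa>1$ and $\lambda\in[0,1]$, put

$$s(\kappa):=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad I(\lambda):=\sup_{t\ge0}\,(\lambda t-\log\cosh t)=\tfrac{1+\lambda}2\log(1+\lambda)+\tfrac{1-\lambda}2\log(1-\lambda).$$

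The function $s$ is decreasing, with $\cosh s=\frac{\kappa+1}{\kappa-1}$ and $\sinh s=\frac{2\sqrt\kappa}{\kappa-1}$. Define

$$\lambda(\kappa):=\max\{\lambda\in[0,1]:I(\lambda)\le\lambda s(\kappa)\},\qquad c(\kappa):=\lambda(\kappa)\,s(\kappa).\tag{5}$$

Since $I(1)=\log2=s(9)$, we have $\lambda(\kappa)=1$ exactly when $\kappa\le9$.

> **Theorem 3.1 (Bias barrier).** For every $\kappa>1$ there are constants $a_\kappa,A_\kappa>0$ with the following property. Let $\widehat{\boldsymbol T}$ be any estimator based on $n$ samples. It may be randomized and may know $\boldsymbol a_0$, $\boldsymbol a_1$ and the kernel.
>
> (i) If $\widehat{\boldsymbol T}$ always lies in the convex hull of the minibatch, then $\mathcal B_n(\widehat{\boldsymbol T})\ge a_\kappa e^{-nc(\kappa)}$.
>
> (ii) If $\operatorname{Var}_\theta(\widehat{\boldsymbol T})\le V\|\boldsymbol a_1-\boldsymbol a_0\|^2$ for all $\theta$, then $\mathcal B_n(\widehat{\boldsymbol T})\ge a_\kappa\big((n+1)(V+4)\big)^{-A_\kappa}e^{-nc(\kappa)}$.

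The proof compares Chebyshev coefficients in $\theta$. The $d$-th coefficient of $g$ has order $e^{-ds}$, while that of the mean of a bounded estimator is $O(e^{-nI(d/n)})$ and vanishes for $d>n$. Beyond $d\approx\lambda(\kappa)n$, the estimator cannot reproduce the coefficient of the target. Appendix B gives the full argument.

**Remark 3.2 (The weight ratio in drifting models).** For the default kernel $k(\boldsymbol x,\boldsymbol y)=\exp(-\|\boldsymbol x-\boldsymbol y\|/\tau)$, assumption (A) and the triangle inequality give $\kappa(p)\le e^{2C/\tau}$ at every query. A finite weight ratio is thus no additional assumption in this setting. Conversely, every $\kappa\in(1,e^{2C/\tau}]$ arises from a two-point family, by taking $\boldsymbol x=\boldsymbol a_1$ and $\|\boldsymbol a_1-\boldsymbol a_0\|=\tau\log\kappa$.

**From barrier to correction.** The barrier leaves room below the race. Indeed, $s\tanh s-I(\tanh s)=\log\cosh s>0$, so $\lambda(\kappa)>\tanh s$ and

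$$c(\kappa)>s\tanh s\ge\log\cosh s=\log\frac{\kappa+1}{\kappa-1}>c_{\rm UR}(\kappa).\tag{6}$$

The next section closes this gap.

## 4 Chebyshev Bias Correction

We now construct an estimator that reaches the barrier from a single minibatch. We then establish its bias bound, convex-hull containment and variance.

### 4.1 Construction

Let $\sigma_\ell(w_{-i})$ be the $\ell$-th elementary symmetric polynomial of the $N$ weights other than $w_i$. For $H(z)=\sum_{\ell\le N}h_\ell z^\ell$, the leave-one-out U-statistic

$$U_i[H]:=\sum_{\ell=0}^Nh_\ell\,\sigma_\ell(w_{-i})\Big/\binom N\ell$$

is independent of the $i$-th sample and has mean $H(\mu)$. For a polynomial $F$ of degree at most $N$ with $F(0)=1$, define

$$\gamma_i^F:=\frac1n\Big(w_i\,U_i\Big[\frac{1-F(z)}z\Big]+U_i[F]\Big).\tag{7}$$

**Lemma 4.1 (Exact bias).** *For every fixed such $F$, we have $\sum_i\gamma_i^F=1$ and*

$$\mathbb E\Big[\sum_i\gamma_i^F\boldsymbol y_i\Big]-\boldsymbol T^*=F(\mu)\,\big(\mathbb E[\boldsymbol y]-\boldsymbol T^*\big).$$

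*Proof.* For $1\le\ell\le N$, both $\sum_iw_iU_i[z^{\ell-1}]$ and $\sum_iU_i[z^\ell]$ equal $n\,\sigma_\ell(w_1,\dots,w_n)/\binom n\ell$. Every nonconstant term of $F$ therefore cancels in $\sum_i\gamma_i^F$, leaving $1$. By independence, the expectation equals $\mathbb E[w\boldsymbol y](1-F(\mu))/\mu+F(\mu)\mathbb E[\boldsymbol y]$. ∎

We want $F$ to be small on the unknown range of the weights. We read this range off the minibatch and round it outward:

$$a:=e^{\lfloor n\log w_{\min}\rfloor/n},\qquad b:=e^{(\lfloor n\log w_{\max}\rfloor+1)/n},\qquad r:=b/a>1.$$

Call $d\in\{1,\dots,N\}$ *admissible for $r$* if

$$\max\Big\{e^{NI(d/N)-d\,s(r)},\ (1-1/r)^N\Big\}\le\eta:=\frac1{8n^5}.\tag{8}$$

A degree admissible for $r$ is admissible for every smaller ratio. Let $d(r)$ be the largest admissible degree, when there is one. With the Chebyshev polynomial $P_d$, defined by $P_d(\cos\zeta)=\cos d\zeta$, put

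$$F_{a,b}(z):=\frac{P_{d(r)}\big(\frac{a+b-2z}{b-a}\big)}{\cosh\big(d(r)s(r)\big)}.$$

Then $F_{a,b}(0)=1$, and $|F_{a,b}|\le2e^{-d(r)s(r)}$ on $[a,b]$.

Finally, fix a cap $K\in(1,\infty]$. The default is $K=\infty$, which leaves no parameter to choose. A finite cap is needed only to cover $\kappa(p)=\infty$. The CBC estimator is

$$\boxed{\ \boldsymbol T_n^{\rm CBC}:=\sum_i\gamma_i\boldsymbol y_i,\qquad\gamma_i:=\begin{cases}\gamma_i^{F_{a,b}}&\text{if }r\le Ke^{2/n}\text{ and }d(r)\text{ exists},\\ \rho_i&\text{otherwise.}\end{cases}\ }\tag{9}$$

### 4.2 Formal Guarantees

The polynomial in (9) depends on the minibatch, so Lemma 4.1 does not apply directly. Our main theorem shows that this dependence costs only a polynomial factor.

> **Theorem 4.2 (Optimal bias reduction).** Assume (A).
>
> (i) For every finite $\kappa\in(1,K]$ there is a constant $A'_\kappa$, depending only on $\kappa$, such that for all $n\ge2$ and all $p$ with $\kappa(p)\le\kappa$,
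> $$\big\|\mathbb E[\boldsymbol T_n^{\rm CBC}]-\boldsymbol T^*\big\|\le C\,n^{A'_\kappa}\,e^{-nc(\kappa)}.$$
>
> (ii) If $K<\infty$, then for every $p$, including those with $\kappa(p)=\infty$, the bias is $O(e^{-c'n})$ for some $c'>0$ depending on $K$ and the law of $w$.

*Proof sketch.* By inclusion–exclusion, the event that the rounded range equals $[a,b]$ is a signed sum of four events of the form "all weights lie in a given subinterval of $[a,b]$". Conditioned on such an event the samples are still i.i.d., so Lemma 4.1 applies. The conditional targets telescope to $\boldsymbol T^*$, leaving $O(n^2)$ error terms of size $O(e^{-ds})$. A degree $d=\lambda(\kappa)n-O(\log n)$ is admissible, which gives the rate. The full proof is in Appendix C.1. ∎

For the exponential kernel, Remark 3.2 makes the bound in (i) uniform over all queries. We next turn to the two guarantees that a high-degree polynomial could destroy.

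**Proposition 4.3 (Convex hull).** *For every minibatch, $\gamma_i\ge0$, $\sum_i\gamma_i=1$, and $\|\gamma-\rho\|_1\le n^{-2}$. In particular, $\boldsymbol T_n^{\rm CBC}$ is a convex combination of $\boldsymbol y_1,\dots,\boldsymbol y_n$.*

*Proof sketch.* Condition (8) makes the Bernstein coefficients of $F_{a,b}$ small. This keeps $\gamma$ within $n^{-2}$ of $\rho$, whose entries are at least $n^{-2}$ whenever (8) holds. See Appendix C.2. ∎

**Proposition 4.4 (Variance).** *Under (A), there is an absolute constant $A_0$ such that*

$$\|\boldsymbol T_n^{\rm CBC}-\boldsymbol T_n^{\rm ABC}\|\le C\big(A_0\max_i\alpha_i^2+n^{-2}\big).$$

*Moreover, $\operatorname{Var}(\boldsymbol T_n^{\rm CBC})=\operatorname{Var}(\boldsymbol T_n)+O(n^{-2})$. Both statements also hold for $\boldsymbol T_n^{\rm UR}$.*

*Proof sketch.* Expanding the integral in (2) shows that the ABC weights are the first-order truncation of $\rho$. It follows that $\boldsymbol T_n^{\rm CBC}-\boldsymbol T_n$ has variance $O(n^{-3})$, and Cauchy–Schwarz bounds the cross term. See Appendix C.3. ∎

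Theorems 3.1 and 4.2 and Proposition 4.3 identify the minimax bias of convex-hull estimators at weight ratio $\kappa$ as $e^{-nc(\kappa)+O(\log n)}$. By Theorem 3.1(ii), leaving the hull cannot improve the exponent unless the worst-case variance grows exponentially.

**Remark 4.5 (Known range).** Suppose bounds $0<m\le w\le M$ are known, with $\kappa=M/m>1$. We may then use a fixed polynomial in (7).

- If $\kappa<9$, the degree $N$ is admissible for large $n$. Lemma 4.1 with $F_{m,M}$ gives bias at most $4Ce^{-Nc(\kappa)}$, which matches Theorem 3.1(i) up to a constant.
- If also $\mu\ge\varepsilon M$ for a known $\varepsilon\in(0,1)$, take $F(z)=\big(1-\frac{2z}{(1+\varepsilon)M}\big)^N$. The bias is at most $2C\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^N$. Here $U_i[F]=\prod_{j\ne i}\big(1-\frac{2w_j}{(1+\varepsilon)M}\big)$ is uniformly exponentially small, so Lemma C.2 gives nonnegative weights for large $n$. Thus any known floor $m>0$, however small, improves on the rate $(1-\varepsilon)^n$ in (3).

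### 4.3 Implementation

CBC changes only the weights that multiply the feature matrix. It takes the unnormalized kernel values as input, since the rounding grid must not depend on the minibatch.

**Complexity analysis.** The numbers $\sigma_\ell(w_1,\dots,w_n)$ and the coefficients of $F_{a,b}$ take $O(n^2)$ arithmetic operations. The recursion $\sigma_\ell(w_{-i})=\sigma_\ell(w_1,\dots,w_n)-w_i\sigma_{\ell-1}(w_{-i})$ then gives each weight in (2) or (7) in $O(n)$ operations. The total per query is $O(n^2+nD)$, which matches the $O(nD)$ cost of ABC when $n\le D$.

**On sampling.** The proof of Theorem 4.2 uses only that the pairs $(w_i,\boldsymbol y_i)$ are i.i.d. and bounded, so the features may be replaced by indicators of sets. Returning $\boldsymbol y_i$ with probability $\gamma_i$ therefore samples the kernel-weighted distribution with total variation error at most $n^{A'_\kappa}e^{-nc(\kappa)}$. On two points this error equals the normalized bias. Hence $c(\kappa)$ is also the minimax exponent for the selection problem of [12] at weight ratio $\kappa$.

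## 5 Comparison of Rates

Table 1 evaluates the two worst-case exponents from their formulas. As the bias tolerance tends to zero, their ratio is the factor by which CBC reduces the minibatch size needed in the worst case. For the last column, $s(\kappa)\sim2/\sqrt\kappa$ and $I(\lambda)\sim\lambda^2/2$ give $\lambda(\kappa)\sim2s(\kappa)$ and $c(\kappa)\sim8/\kappa$.

**Table 1.** Worst-case bias exponents (larger is better).

| $\kappa$ | 2 | 4 | 9 | 25 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Uniform race, $c_{\rm UR}(\kappa)$ | 0.693 | 0.288 | 0.118 | 0.0408 | 0.0101 | $\sim1/\kappa$ |
| CBC (optimal), $c(\kappa)$ | 1.763 | 1.099 | 0.693 | 0.295 | 0.0784 | $\sim8/\kappa$ |
| Ratio | 2.5 | 3.8 | 5.9 | 7.2 | 7.8 | $\to8$ |

The separation also occurs at fixed distributions. Shin et al. illustrate the race on the two-point instance $\kappa=3$, $\theta=1/2$, where its error is $\frac34\,3^{-n}$ [12, Proposition 2]. On that instance, Theorem 4.2 bounds the error of CBC by $n^{O(1)}(2+\sqrt3)^{-n}$.

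CBC is not faster at every distribution. Appendix D proves that no convex-hull estimator can be.

## 6 Conclusion

We determined the optimal exponential rate at which the subsampling bias of a softmax-weighted centroid can vanish at a given weight ratio. CBC attains this rate without knowing the ratio, and it keeps the convex-hull and variance guarantees of ABC.

## A Notation Summary

| Notation | Description |
|---|---|
| $n$, $N=n-1$ | Minibatch size and leave-one-out size |
| $\mu$, $\kappa(p)$ | Mean weight and weight ratio |
| $\alpha_i,\ \rho_i,\ \gamma_i$ | Softmax, race and CBC weights |
| $s,\ I,\ \lambda,\ c$ | Functions defining the exponent in (5) |
| $[a,b]$, $r$ | Rounded weight range and its ratio |
| $U_i[H]$ | Leave-one-out unbiased estimate of $H(\mu)$ |
| $\eta$, $K$ | Tolerance $1/(8n^5)$ and optional cap |

We use two elementary facts repeatedly. First, every $\theta\in\mathbb C$ can be written as $\sin^2(\zeta/2)$ with $\zeta\in\mathbb C$, and then

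$$1-2\theta=\cos\zeta,\qquad|\theta|+|1-\theta|=\cosh(\operatorname{Im}\zeta).\tag{10}$$

Second, $j$ is a mode of the binomial law with parameters $(L,j/L)$, so

$$\binom Lj(j/L)^j(1-j/L)^{L-j}\ge\frac1{L+1}\qquad(0\le j\le L).\tag{11}$$

## B Proofs for Section 3 (The Bias Barrier)

### B.1 Proof of Theorem 3.1 (Bias Barrier)

Write $s=s(\kappa)$ and $\lambda=\lambda(\kappa)$.

**Step 1. Reduce to a polynomial.** Let $Z=\langle\widehat{\boldsymbol T}-\boldsymbol a_0,\boldsymbol a_1-\boldsymbol a_0\rangle/\|\boldsymbol a_1-\boldsymbol a_0\|^2$. Let $\beta_j$ be the mean of $Z$ given that exactly $j$ samples equal $\boldsymbol a_1$. This number does not depend on $\theta$, and

$$f(\theta):=\mathbb E_\theta[Z]=\sum_{j=0}^n\beta_j\binom nj\theta^j(1-\theta)^{n-j},\qquad\mathcal B_n\ge\sup_{[0,1]}|f-g|.$$

In case (i), $|\beta_j|\le B:=1$. In case (ii), we take $a_\kappa\le1$ and may assume $\mathcal B_n\le1$. Then $|f|\le2$ on $[0,1]$, so $\mathbb E_\theta[Z^2]\le V+4$. Jensen's inequality and (11) at $\theta=j/n$ give $|\beta_j|\le B:=\sqrt{(n+1)(V+4)}$.

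**Step 2. Compute the coefficients of the target.** For $d\ge1$ and a function $h$ on $[0,1]$, put

$$\hat h(d)=\frac1{2\pi}\int_0^{2\pi}h\big(\sin^2(\zeta/2)\big)e^{\mathrm id\zeta}\,d\zeta.$$

With $\theta=\sin^2(\zeta/2)$, the Fourier series of the Poisson kernel gives

$$\frac1{1+(\kappa-1)\theta}=\frac2{(\kappa-1)(\cosh s-\cos\zeta)}=\frac1{\sqrt\kappa}\sum_{\ell\in\mathbb Z}e^{-|\ell|s}e^{\mathrm i\ell\zeta}.$$

Since $g=\frac\kappa{\kappa-1}\big(1-\frac1{1+(\kappa-1)\theta}\big)$, we have $|\hat g(d)|=\Gamma e^{-ds}$ with $\Gamma=\sqrt\kappa/(\kappa-1)$. Hence

$$\mathcal B_n\ge\Gamma e^{-ds}-|\hat f(d)|.\tag{12}$$

**Step 3. Bound the coefficients of the estimator.** The function $f(\sin^2(\zeta/2))$ is a trigonometric polynomial of degree at most $n$, so $\hat f(d)=0$ for $d>n$. By (10), its modulus on the line $\operatorname{Im}\zeta=t$ is at most $B\cosh^nt$. Shifting the integral to that line gives, for $d\le n$,

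$$|\hat f(d)|\le B\inf_{t\ge0}e^{-dt}\cosh^nt=Be^{-nI(d/n)}.$$

**Step 4. Choose the degree.** If $\kappa\le9$, then $c(\kappa)=s$, and (12) with $d=n+1$ proves both claims.

If $\kappa>9$, then $0<\lambda<1$ and $I(\lambda)=\lambda s$. Strict convexity and $I(0)=0$ give $\delta:=I'(\lambda)-s>0$. The tangent line at $\lambda$ yields $nI(d/n)\ge ds+\delta(d-\lambda n)$ for $d\le n$. Take

$$d=\big\lceil\lambda n+\delta^{-1}\log(1+2B/\Gamma)\big\rceil.$$

Whether or not $d\le n$, Step 3 gives $|\hat f(d)|\le\frac\Gamma2e^{-ds}$. By (12),

$$\mathcal B_n\ge\frac\Gamma2\,e^{-s}\,(1+2B/\Gamma)^{-s/\delta}\,e^{-nc(\kappa)}.$$

Substituting the two values of $B$ proves (i) and (ii). ∎

## C Proofs for Section 4 (Chebyshev Bias Correction)

### C.1 Proof of Theorem 4.2 (Optimal Bias Reduction)

We use Proposition 4.3, whose proof in Appendix C.2 is independent of this one. In Steps 1–4, assume $\kappa(p)\le\kappa\le K$ with $1<\kappa<\infty$. Write $s=s(\kappa)$, $\lambda=\lambda(\kappa)$, $\bar r=\kappa e^{2/n}$ and $\bar s=s(\bar r)$. Constants and thresholds on $n$ in these steps depend only on $\kappa$.

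**Step 1. Find an admissible degree.** The function $s(\cdot)$ is smooth on $[\kappa,e\kappa]$, so $\bar s\ge s-A_1/n$ for a constant $A_1$. The function $\psi(u)=us-I(u)$ is concave, with $\psi(\lambda)\ge0$ and $\psi(\tanh s)=\log\cosh s$. Since $0<\lambda-\tanh s\le1$, concavity gives

$$\psi(u)\ge(\lambda-u)\log\cosh s\qquad\text{for }u\in[\tanh s,\lambda].$$

Put

$$d=\Big\lfloor\lambda N-\frac{\log(1/\eta)+A_1}{\log\cosh s}\Big\rfloor.$$

For large $n$ we have $d/N\in[\tanh s,\lambda]$, and hence

$$d\bar s-NI(d/N)\ge N\psi(d/N)-A_1\ge\log(1/\eta).$$

Also $(1-1/\bar r)^N\le(1-1/(e\kappa))^N\le\eta$ for large $n$. Thus $d$ is admissible for $\bar r$ once $n\ge n_0(\kappa)$, and $d\bar s\ge nc(\kappa)-O(\log n)$. Steps 2 and 3 assume $n\ge n_0(\kappa)$.

**Step 2. Decompose according to the rounded range.** Let $j_0=\lfloor n\log\operatorname{ess\,inf}w\rfloor$ and $l_0=\lfloor n\log\operatorname{ess\,sup}w\rfloor$. Then $L:=l_0-j_0+1\le n\log\kappa+2$.

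For $j_0\le j\le l\le l_0$, the interval $[a,b]=[e^{j/n},e^{(l+1)/n}]$ has ratio $r\le\bar r\le Ke^{2/n}$. So $d(r)$ exists, $d(r)\ge d$, and $s(r)\ge\bar s$. In particular,

$$|F_{a,b}|\le\epsilon:=2e^{-d\bar s}\quad\text{on }[a,b].$$

Let $\boldsymbol T^{jl}=\sum_i\gamma_i^{F_{a,b}}\boldsymbol y_i$ be the estimator built from this *fixed* polynomial.

Let $\chi_{jl}$ be the indicator that all $n$ weights lie in $[e^{j/n},e^{(l+1)/n})$, with $\chi_{jl}=0$ if $j>l$. The indicator of the event $\{\lfloor n\log w_{\min}\rfloor=j,\ \lfloor n\log w_{\max}\rfloor=l\}$ is $\chi_{jl}-\chi_{j+1,l}-\chi_{j,l-1}+\chi_{j+1,l-1}$. Therefore, almost surely,

$$\boldsymbol T_n^{\rm CBC}=\sum_{j_0\le j\le l\le l_0}\big(\chi_{jl}-\chi_{j+1,l}-\chi_{j,l-1}+\chi_{j+1,l-1}\big)\,\boldsymbol T^{jl}.\tag{13}$$

**Step 3. Apply the exact bias formula conditionally.** If $\mathbb E[\chi_{jl}]>0$, let $p_{jl}$ be $p$ conditioned on $w\in[e^{j/n},e^{(l+1)/n})$. Let $\boldsymbol T^*_{jl}$ be its target centroid, and put $\boldsymbol\Phi_{jl}=\mathbb E[\chi_{jl}]\,\boldsymbol T^*_{jl}$. If $\mathbb E[\chi_{jl}]=0$, put $\boldsymbol\Phi_{jl}=\boldsymbol 0$.

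Let $(j',l')$ be any of the four index pairs that accompany $\boldsymbol T^{jl}$ in (13). Given $\chi_{j'l'}=1$, the samples are i.i.d. from $p_{j'l'}$, whose mean weight lies in $[a,b]$. Lemma 4.1 applied to $p_{j'l'}$ gives

$$\big\|\mathbb E[\chi_{j'l'}\boldsymbol T^{jl}]-\boldsymbol\Phi_{j'l'}\big\|\le2C\epsilon.$$

This bound is trivial when $\mathbb E[\chi_{j'l'}]=0$.

The expression $\boldsymbol\Phi_{jl}-\boldsymbol\Phi_{j+1,l}-\boldsymbol\Phi_{j,l-1}+\boldsymbol\Phi_{j+1,l-1}$ vanishes for $j>l$. Its sum over $j\le l$ thus equals its sum over the whole square $j_0\le j,l\le l_0$, which telescopes to $\boldsymbol\Phi_{j_0l_0}=\boldsymbol T^*$. Since (13) has $2L(L+1)$ terms,

$$\big\|\mathbb E[\boldsymbol T_n^{\rm CBC}]-\boldsymbol T^*\big\|\le4CL(L+1)\epsilon\le8C(n\log\kappa+3)^2e^{-d\bar s}.\tag{14}$$

**Step 4. Conclude (i).** For $n\ge n_0(\kappa)$, combine (14) with Step 1. For $2\le n<n_0(\kappa)$, Proposition 4.3 bounds the bias by $2C$, and we enlarge $A'_\kappa$.

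**Step 5. Conclude (ii).** If $\kappa(p)\le K$, apply (i) with $\kappa=K$. Otherwise there are $0<u<v$ with $v/u>K$, $\Pr(w\le u)>0$ and $\Pr(w\ge v)>0$. Once $Ke^{2/n}<v/u$, CBC equals the averaged race on every minibatch that contains both a weight at most $u$ and a weight at least $v$. On all other minibatches the two estimators differ by at most $2C$. By (3), the bias is at most

$$2C\big[(1-\mu/M)^n+\Pr(w>u)^n+\Pr(w<v)^n\big].\qquad∎$$

### C.2 Proof of Proposition 4.3 (Convex Hull)

**Setup.** Fix $0<a<b$ and $r=b/a$. For a polynomial $H$ of degree at most $N$, define its Bernstein coefficients and their maximum by

$$H\big(a(1-\theta)+b\theta\big)=\sum_{j=0}^N\beta_j(H)\binom Nj\theta^j(1-\theta)^{N-j},\qquad\|H\|_*:=\max_j|\beta_j(H)|.$$

Apply the unbiasedness of $U_i[H]$ to weights taking the values $a$ and $b$. It shows that $\beta_j(H)$ is the value of $U_i[H]$ when $j$ of its arguments equal $b$ and the rest equal $a$. Since $U_i[H]$ is affine in each argument,

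$$|U_i[H]|\le\|H\|_*\qquad\text{on }[a,b]^N.\tag{15}$$

The binomial theorem also gives $U_i[(1-tz)^N]=\prod_{j\ne i}(1-tw_j)$.

**Lemma C.1 (Chebyshev coefficients).** *If $d(r)$ exists, then $\|F_{a,b}\|_*\le2n\eta$.*

*Proof.* Write $d=d(r)$. Take $\theta=\sin^2(\zeta/2)\in\mathbb C$ and $t=|\operatorname{Im}\zeta|$. By (10), the definition of $I$, and (8),

$$\big|F_{a,b}\big(a(1-\theta)+b\theta\big)\big|=\frac{|\cos d\zeta|}{\cosh(d\,s(r))}\le2e^{dt-ds(r)}\le2e^{NI(d/N)-ds(r)}\cosh^Nt\le2\eta\big(|\theta|+|1-\theta|\big)^N.$$

Hence the form $\Psi(X,Y)=\sum_j\beta_j(F_{a,b})\binom NjX^jY^{N-j}$ satisfies $|\Psi(X,Y)|\le2\eta(|X|+|Y|)^N$ when $X+Y=1$. By homogeneity and continuity, this holds on all of $\mathbb C^2$. Put $X=(j/N)e^{\mathrm i\varphi}$ and $Y=1-j/N$, and extract the $j$-th Fourier coefficient in $\varphi$:

$$|\beta_j(F_{a,b})|\binom Nj(j/N)^j(1-j/N)^{N-j}\le2\eta.$$

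Now apply (11). ∎

**Lemma C.2 (Stability).** *Suppose $\deg F\le N$, $F(0)=1$, $\|F\|_*\le2n\eta$ and $(1-1/r)^N\le\eta$. Then for all $w_1,\dots,w_n\in[a,b]$,*

$$\|\gamma^F-\rho\|_1\le n^{-2}\le\min_i\rho_i.$$

*Proof.* We have $r\le n$, since otherwise $(1-1/r)^N\ge(1-1/n)^{n-1}\ge1/e>\eta$.

**Step 1. Bound the race weights from below.** By (2),

$$\rho_i\ge w_i\int_0^{1/w_{\max}}(1-tw_{\max})^Ndt=\frac{w_i}{nw_{\max}}\ge\frac1{nr}\ge n^{-2}.$$

**Step 2. Compare the race with a reference polynomial.** Let $R(z)=(1-z/b)^N$, so that $\|R\|_*=(1-1/r)^N\le\eta$. Direct integration gives

$$\frac{1-R(z)}z=n\int_0^{1/b}(1-tz)^Ndt-\frac{R(z)}b.$$

Substituting into (7) yields $\gamma_i^R=\rho_i(b)+\Pi/n$, where $\Pi=\prod_j(1-w_j/b)\in[0,\eta]$. By (2), both $\gamma^R-\rho(b)$ and $\rho-\rho(b)$ are nonnegative vectors of total mass $\Pi$. Hence $\|\gamma^R-\rho\|_1\le2\eta$.

**Step 3. Divide by $z$.** Let $H=F-R$ and $B=\|H\|_*\le3n\eta$. Since $H(0)=0$, we can write $H=zG$ with $\deg G\le N-1$. Let $g_0,\dots,g_{N-1}$ be the Bernstein coefficients of $G$ in degree $N-1$, and put $g_{-1}=g_N=0$. Multiplying by $z=a(1-\theta)+b\theta$ gives

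$$N\beta_j(H)=jb\,g_{j-1}+(N-j)a\,g_j\qquad(0\le j\le N).$$

The larger of the two multipliers $jb$ and $(N-j)a$ is at least $Na/2$. Let $j_*\in\{0,\dots,N-1\}$ be the largest $j$ with $jb\le(N-j)a$. Solving each equation for the term with the larger multiplier gives

$$|g_j|\le|g_{j-1}|+2B/a\quad(j\le j_*),\qquad|g_{j-1}|\le|g_j|+2B/a\quad(j>j_*).$$

Run the first inequality upward from $g_{-1}=0$ and the second downward from $g_N=0$. Every coefficient is reached within $N$ steps, so $|g_j|\le2NB/a$. The degree-$N$ coefficients of $G$ are the averages $(jg_{j-1}+(N-j)g_j)/N$. Therefore $\|G\|_*\le2NB/a$.

**Step 4. Combine.** By (7), $\gamma_i^F-\gamma_i^R=\frac1n(U_i[H]-w_iU_i[G])$. By (15) and Step 3,

$$\|\gamma^F-\gamma^R\|_1\le(1+2Nr)B\le2n^2\cdot3n\eta.$$

Adding Step 2 gives $\|\gamma^F-\rho\|_1\le(6n^3+2)\eta\le8n^3\eta=n^{-2}$. ∎

*Proof of Proposition 4.3.* In the second case of (9), $\gamma=\rho$ is a probability vector by (2). In the first case, Lemmas C.1 and C.2 give $\|\gamma-\rho\|_1\le n^{-2}$ and $\gamma_i\ge\rho_i-n^{-2}\ge0$. The identity $\sum_i\gamma_i^F=1$ in Lemma 4.1 is algebraic, so it also holds for a data-dependent $F$. ∎

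### C.3 Proof of Proposition 4.4 (Variance)

Put $h=\max_i\alpha_i$, $S=\sum_j\alpha_j^2$ and $S_i=S-\alpha_i^2$. Then $S\le h$ and $\sum_j\alpha_j^3\le h^2$.

**Step 1. Expand the race weights.** We claim that, for an absolute constant $A_0$,

$$\sum_i|\rho_i-\alpha_i(1+\alpha_i-S)|\le A_0h^2.\tag{16}$$

If $h>1/2$, this holds with $A_0=8$, because both vectors are probability vectors. Assume $h\le1/2$. Let

$$\phi(u)=1-(1-u)e^u=\sum_{\ell\ge2}\frac{(\ell-1)u^\ell}{\ell!}.$$

Its coefficients are nonnegative and $\phi(1)=1$, so $u^2/2\le\phi(u)\le(u^2+u^3)/2\le u^2$ on $[0,1]$. Rescaling $t$ in (2) gives $\rho_i=\alpha_iJ_i$, where

$$J_i=\int_0^{1/h}e^{-t(1-\alpha_i)}\prod_{j\ne i}\big(1-\phi(t\alpha_j)\big)\,dt.$$

For $x_j\in[0,1]$, the Bonferroni inequalities give $0\le\prod_j(1-x_j)-1+\sum_jx_j\le\frac12(\sum_jx_j)^2$. Hence, for $t\le1/h$,

$$\Big|\prod_{j\ne i}\big(1-\phi(t\alpha_j)\big)-\big(1-\tfrac12t^2S_i\big)\Big|\le\tfrac12h^2(t^3+t^4).$$

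For $t>1/h$, we have $|1-\frac12t^2S_i|\le h^2(t^2+t^3)$. Since $e^{-t(1-\alpha_i)}\le e^{-t/2}$, it follows that

$$J_i=\int_0^\infty e^{-t(1-\alpha_i)}\big(1-\tfrac12t^2S_i\big)dt+O(h^2)=\frac1{1-\alpha_i}-\frac{S_i}{(1-\alpha_i)^3}+O(h^2)=1+\alpha_i-S+O(h^2),$$

with absolute constants. This proves (16). Together with (1) and Proposition 4.3, it proves the first assertion for both CBC and the averaged race.

**Step 2. Bound the fluctuations.** Let bars denote minibatch means, and let $\mathcal G=\{\bar w\ge\mu/2\}$ be the good event used in [17]. Hoeffding's inequality [7] gives $\Pr(\mathcal G^c)\le\exp(-n\mu^2/(2M^2))$. On $\mathcal G$ we have $h\le2M/(n\mu)$, and always $h\le1$. Thus $\mathbb E[h^4]=O(n^{-4})$, and Step 1 gives

$$\mathbb E\|\boldsymbol T_n^{\rm CBC}-\boldsymbol T_n^{\rm ABC}\|^2=O(n^{-4}).$$

Next, put $\Delta_n=\boldsymbol T_n-\boldsymbol T_n^{\rm ABC}$. Then

$$\boldsymbol T_n=\frac{\overline{w\boldsymbol y}}{\bar w},\qquad n\Delta_n=\frac{\overline{w^2}\;\overline{w\boldsymbol y}}{\bar w^3}-\frac{\overline{w^2\boldsymbol y}}{\bar w^2}.$$

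Both are fixed functions of sample means of bounded variables. These functions are Lipschitz on the bounded convex region where $\bar w\ge\mu/2$, and that region contains the population means. Off $\mathcal G$, the two quantities are bounded by $C$ and $2Cn$. Their mean squared distances from their values at the population means are therefore $O(n^{-1})$. Hence $\operatorname{Var}(\boldsymbol T_n)=O(n^{-1})$ and $\operatorname{Var}(\Delta_n)=O(n^{-3})$.

**Step 3. Combine.** By Step 2, $\boldsymbol W=\boldsymbol T_n^{\rm CBC}-\boldsymbol T_n$ has variance $O(n^{-3})$. By Cauchy–Schwarz,

$$|\operatorname{Var}(\boldsymbol T_n^{\rm CBC})-\operatorname{Var}(\boldsymbol T_n)|\le2\sqrt{\operatorname{Var}(\boldsymbol T_n)\operatorname{Var}(\boldsymbol W)}+\operatorname{Var}(\boldsymbol W)=O(n^{-2}).$$

The same argument applies to $\boldsymbol T_n^{\rm UR}$. ∎

## D The Race Cannot Be Improved at Every Distribution

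Our comparison with the race concerns the worst case at a given weight ratio. The next result shows that an exponential gain over the race on some two-point distributions forces a loss on others.

**Proposition D.1.** *Fix a two-point family and a sequence of convex-hull estimators. Let $f_n$ be their mean functions as in Appendix B, and put*

$$E(\theta)=\liminf_{n\to\infty}-\tfrac1n\log|f_n(\theta)-g(\theta)|,\qquad E_{\rm UR}(\theta)=-\log\big((1-\theta)(1-1/\kappa)\big).$$

*By (4), $E_{\rm UR}$ is the pointwise exponent of the race on $(0,1)$. If $E\ge E_{\rm UR}$ almost everywhere, then $E=E_{\rm UR}$ almost everywhere.*

*Proof.* The map $\theta(\xi)=(2-\xi-\xi^{-1})/4$ sends the unit circle onto $[0,1]$, and sends $e^{-s}$ to $\theta_*=-1/(\kappa-1)$. Let $\omega$ be the image under this map of the Poisson measure of the unit disc at $e^{-s}$. It is a probability measure equivalent to Lebesgue measure on $[0,1]$.

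If $Q$ is a polynomial of degree at most $L$, then $\xi^LQ(\theta(\xi))$ is a polynomial in $\xi$. The Poisson–Jensen formula gives

$$\int\log|Q|\,d\omega\ge\log|Q(\theta_*)|-Ls,\tag{17}$$

with equality if that polynomial has no zero in the open disc.

First take $Q=(1-\theta)(1-1/\kappa)$ and $L=1$. Here $Q(\theta_*)=1$, and $\xi Q(\theta(\xi))$ is a multiple of $(1+\xi)^2$. Equality in (17) gives $\int E_{\rm UR}\,d\omega=s$.

Next take $Q=(1+(\kappa-1)\theta)f_n-\kappa\theta$ and $L=n+1$. Here $Q(\theta_*)=\kappa/(\kappa-1)>1$, and $|Q|\le\kappa|f_n-g|$ on $[0,1]$. So (17) gives

$$\int-\log|f_n-g|\,d\omega\le(n+1)s+\log\kappa.$$

Since $|f_n-g|\le1$, Fatou's lemma yields $\int E\,d\omega\le s=\int E_{\rm UR}\,d\omega$, and the claim follows. ∎

## E Limitations and Future Work

The results are theoretical, and we ran no training experiments. Condition (8) is conservative and can hold only when $r\le1+n/(5\log n)$. For larger ratios, as expected at low temperatures and small batch sizes, CBC returns the averaged race. The gain in Table 1 is therefore asymptotic in $n$ at fixed $\kappa$. Our bounds leave a polynomial factor in the minimax bias undetermined, except in the first case of Remark 4.5. The operation count assumes exact arithmetic, and we have not analyzed the floating-point evaluation of (7).
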